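# Smooth Sampling Densities and the Limits of Local Tangent Space Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local tangent space alignment (LTSA) has small local alignment errors. We show that this does not make its global coordinates accurate, even for noise-free samples from an isometrically embedded convex set. We assume that the embedding has extrinsic curvature bounded away from zero, and no bottlenecks if the sampling distribution has unbounded support. The number of neighbors may be anywhere between $A\log N$ and $o(N)$, for a large constant $A$. In dimensions $d=1,2,3$ we prove that LTSA is then inconsistent for *every* density on $\mathbb R^d$ that has finite variance and bounded derivatives of order $1,3,9$, respectively. These orders are sharp. For densities vanishing like the $\beta$-th power of the distance to the boundary of a ball, LTSA is consistent when $(4-d)\beta<3d$, and a reweighted alignment is consistent for every $\beta\ge0$. For standard Gaussian samples, with between $\log^2N$ and polylogarithmically many neighbors, LTSA is consistent on these embeddings exactly when $d\ge5$.

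## 1. Introduction

Nonlinear dimension reduction seeks the few coordinates that generated a set of high-dimensional observations. The LTSA algorithm of Zhang and Zha [13] fits a tangent space to the $k$ nearest neighbors of each of $N$ points. It then merges the local coordinates by solving one sparse eigenproblem. The error analysis in [13] shows that the local alignment errors are of second order in the neighborhood size. That paper treats a uniform distribution of the coordinates as a normalization, and it leaves open both statistical consistency and the role of the sampling density. For isometric coordinates, however, the distribution cannot be chosen. It usually thins out toward the edge of the data.

Later work follows two directions. The first gives conditions under which LTSA succeeds. Zha and Zhang [11] study the null space and spectrum of the alignment matrix. Huo, Smith and Zha [7, 8] bound the coordinate error by perturbation theory for invariant subspaces, which requires control of a spectral gap. Ting and Jordan [9] derive a fourth-order limit operator for uniform samples, taking the local coordinates as accurate. The second direction describes failures, which Goldberg et al. [6] and Ting and Jordan [10] trace to noise and to large aspect ratios. For graph Laplacians, Berry and Harlim [1] show that densities tending to zero can cause unbounded pointwise errors. We know of no earlier result that decides the consistency of LTSA for such densities.

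In this paper the manifold is fixed and isometric, there is no noise, and $A\log N\le k=o(N)$. We obtain three results.

1. Suppose the embedding is *bent*: its extrinsic curvature is bounded below and, for unbounded supports, it has no bottlenecks. If $d\le3$, LTSA is inconsistent for every density with finite variance whose derivatives of order $3d/(4-d)$ are bounded on all of $\mathbb R^d$ (Theorem 6.2). This includes all finite mixtures of nondegenerate Gaussians.
2. For densities comparable to $(1-|y|)^\beta$ on the unit ball, LTSA is consistent if $(4-d)\beta<3d$. Hence the order above cannot be lowered, and no finite order forces failure when $d\ge4$. A simple reweighting is consistent for every $\beta\ge0$ (Theorem 7.2), so the failure on this family is due to the algorithm.
3. For standard Gaussian samples, LTSA is inconsistent on bent embeddings if $d\le4$. It is consistent if $d\ge5$ and $\log^2N\le k\le(\log N)^{O(1)}$ (Theorems 6.3 and 7.3).

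The main step is a lower bound on the alignment error that no choice of global coordinates with Jacobi matrix near the identity can avoid. We combine it with several classical devices: a Whitney-type partition of unity, a Caccioppoli estimate, and a scale function of the kind used by Fefferman and Phong [5].

Section 2 fixes the model. Section 3 gives local estimates for neighborhoods of varying size, and section 4 proves the lower bound on the alignment error. Section 5 turns this bound into a criterion for inconsistency, which section 6 applies. Section 7 contains the matching positive results, and section 8 lists open questions.

## 2. Sampling Model and Coordinate Error

Let $\tau_1,\dots,\tau_N$ be independent samples from a probability measure $\mu$ on $\mathbb R^d$ with density $p$ and finite variance. We observe $x_i=f(\tau_i)\in\mathbb R^m$. The map $f$ is defined on a closed convex set containing $\operatorname{supp}\mu$, and it is $C^3$ with bounded second and third derivatives. Writing $J$ for its Jacobi matrix, we always assume
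$$J^TJ=I_d,\qquad |f(y)-f(z)|\ge c_0|y-z|\quad\text{for some }c_0>0. \tag{2.1}$$
Differentiating the first identity shows that the second derivatives of $f$ are normal to the manifold.

We call $f$ **bent** if, for some $\kappa>0$,
$$\max_{|\omega|=1}|\partial_\omega^2f(y)|\ge\kappa\quad\text{for all }y, \tag{2.2}$$
and if, in case $\operatorname{supp}\mu$ is unbounded, it also satisfies the no-bottleneck condition
$$|J(y)^T(f(z)-f(y))|\ge c_0|f(z)-f(y)|\quad\text{for all }y,z. \tag{2.3}$$
A circular arc and a compact piece of a Swiss roll are bent. An example defined on all of $\mathbb R^d$ is the helix $(\cos y_1,\sin y_1,y_1)/\sqrt2$ with $y_2,\dots,y_d$ appended as further components.

Let $I_i$ index the $k$ nearest neighbors of $x_i$, including $x_i$, and let $r_i=\max_{j\in I_i}|x_j-x_i|$. Let $Q_i$ contain the $d$ leading left singular vectors of the centered neighborhood. The local alignment error of $u\in\mathbb R^N$ is defined by
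$$e_i(u)^2=\min\Big\{\frac1k\sum_{j\in I_i}(u_j-g(\tau_j))^2:\ g=\text{const}+q^Tf,\ q\in\operatorname{span}Q_i\Big\}.$$
We write $g_i$ and $q_i$ for a minimizer. Equivalently, $e_i(u)=|W_iu|/\sqrt k$, where $W_i$ restricts $u$ to $I_i$ and projects out these functions. The alignment matrix of [13] satisfies $u^TBu=k\sum_ie_i(u)^2$. LTSA takes its coordinates from the span $\mathcal U$ of eigenvectors for the $d+1$ smallest eigenvalues of $B$. All ties may be broken arbitrarily.

We identify a function with its vector of values at the $\tau_j$, and put $\langle u,v\rangle=u^Tv/N$ and $\|u\|^2=\langle u,u\rangle$. The coordinate error is
$$\operatorname{err}_N=\max_{u\in\mathcal U,\ \|u\|=1}\ \min_{\ell\text{ affine}}\|u-\ell\|.$$
It is the sine of the largest angle between $\mathcal U$ and the affine functions of the true coordinates. LTSA is *consistent* if $\operatorname{err}_N\to0$ in probability.

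Throughout, with $A$ a large constant depending on $p$ and $f$,
$$A\log N\le k,\qquad h:=(k/N)^{1/d}\to0. \tag{2.4}$$
We normalize the alignment form as
$$E(u,v)=\frac{u^TBv}{Nkh^4},\qquad E(u)=E(u,u)=\frac1{Nh^4}\sum_ie_i(u)^2,$$
and take its eigenvalues with respect to $\langle\cdot,\cdot\rangle$. The positive constants $c,C$ do not depend on $N$ or $k$, and $\asymp$ means equality up to such constants. The closed ball with center $y$ and radius $t$ is $D(y,t)$.

By the relative Vapnik–Chervonenkis inequality (see [3]), with probability tending to one every ball $D$ satisfies
$$\tfrac12N\mu(D)-C_d\log N\le\#\{j:\tau_j\in D\}\le2N\mu(D)+C_d\log N. \tag{2.5}$$
Call a sample *good* if it lies in $\operatorname{supp}\mu$, satisfies (2.5), and has first and second moments within a prescribed $o(1)$ of those of $\mu$. We choose this $o(1)$ so that samples are good with probability tending to one. From now on the sample is good and $N$ is large.

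A heuristic calculation, which the proofs do not use, explains the exponents. Neighborhoods near $y$ have radius $r\approx hp(y)^{-1/d}$. On a bent manifold a smooth function $V$ therefore costs roughly
$$E(V)\approx\int p^{1-4/d}\big(|\nabla^2V|^2+r^2|\nabla V|^2\big)\,dy.$$
Suppose $p$ vanishes to order $\beta$ at the boundary, where neighborhoods have radius $\eta$. The outermost layer then contributes $\eta^{3-\beta(4-d)/d}$ to the second term. Once $\beta\ge3d/(4-d)$, this vanishing fraction of the data can outweigh the cost of distorting all the rest.

## 3. Local Tangent Spaces at Variable Scales

Let $r(y)$ be the least radius with $\mu(D(y,r(y)))=h^d$. The function $r$ is $1$-Lipschitz.

Let $\Omega\supset\operatorname{supp}\mu$ be either $\mathbb R^d$ or the closed unit ball. A *scale function* is a bounded $1$-Lipschitz function $\rho\ge0$ on $\Omega$ with the following property for some $n>d$: whenever $0<t\le t'\le\rho(y)$, we have $\mu(D(y,t))>0$ and
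$$c\,(t'/t)^d\le\frac{\mu(D(y,t'))}{\mu(D(y,t))}\le C\,(t'/t)^n. \tag{3.1}$$
We will exhibit one for each density that we treat.

A point $y\in\Omega$ is **regular** if $Mr(y)\le\rho(y)$, where $M$ is a large constant. Increasing $M$ makes $r$ uniformly small on regular points. If $y$ is regular and $z\in\Omega$ lies within $\Lambda r(y)$ of $y$, then $\rho(z)/r(z)\ge(M-\Lambda)/(1+\Lambda)$. So for fixed $\Lambda$ and large $M$, the lemmas below also apply at $z$.

For a small constant $\delta$, put $D_y=D(y,\delta r(y))$. For a ball $D$, write $\|u\|_D^2=k^{-1}\sum_{\tau_j\in D}u_j^2$.

**Lemma 3.1.** *Let $y$ be regular, $r=r(y)$, and $\tau_i\in D_y$.*

*(a) We have $r_i\asymp r$. The neighborhood $I_i$ contains all sample points of $D(y,10\delta r)$ and lies in $D(y,Cr)$.*

*(b) Every polynomial $P$ of degree at most two satisfies*
$$\|P\|_{D_y}\asymp|P(y)|+r|\nabla P(y)|+r^2|\nabla^2P|.$$

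*(c) We have $|Q_iQ_i^T-J(y)J(y)^T|\le Cr$. For $q\in\operatorname{span}Q_i$, the function $q^Tf$ differs from its tangent affine function at $y$ by at most $Cr^3|J(y)^Tq|$ on $I_i$. Consequently $e_i(\ell)\le Cr^3|\nabla\ell|$ for affine $\ell$.*

*Proof.* (a) By (3.1) and (2.5), there are constants $c_1,C_1$ such that $D(y,c_1r)$ holds fewer than $k$ sample points and $D(y,C_1r)$ holds more than $k$. Hence
$$c_0(c_1-\delta)r\le r_i\le(C_1+\delta)r.$$
Choose $\delta$ so that the left side exceeds $11\delta r$, and apply (2.1).

(b) The upper bound holds because $D_y$ has at most $k$ sample points. For the lower bound, note that $D_y\cap\Omega$ contains a ball of radius $\delta r/2$. By equivalence of norms on polynomials, $|P|$ is at least a constant times the right side on some ball $D(z,cr)\subset D_y\cap\Omega$. Since $\mu(D(z,2r))\ge h^d$, (3.1) and (2.5) show that this ball holds a fixed fraction of $k$ sample points.

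(c) Let $X$ and $T$ be the centered matrices of the $x_j$ and the $\tau_j$, $j\in I_i$. Then $X=J(y)T+Z$ with $|Z|\le C\sqrt k\,r^2$, and (b) gives $\sigma_d(T)\ge c\sqrt k\,r$. Since $|(I-Q_iQ_i^T)X|=\sigma_{d+1}(X)\le|Z|$,
$$|(I-Q_iQ_i^T)J(y)|\le2|Z|/\sigma_d(T)\le Cr. \tag{3.2}$$
This is the first claim. In particular, $q\mapsto J(y)^Tq$ maps $\operatorname{span}Q_i$ onto $\mathbb R^d$, and $|q|\le2|J(y)^Tq|$.

At any point within $Cr$ of $y$, the normal component of $q$ is $O(r|q|)$. The second derivatives of $f$ are normal, so the Hessian of $q^Tf$ is $O(r|q|)$ there. Taylor's formula gives the other claims. ∎

Put $\nu=(h/r)^d$. For a set $G$ of regular points, Fubini's theorem and $h^d/k=1/N$ give
$$\int_G\|u\|_{D_y}^2\,\nu\,dy\le\frac CN\sum_{\tau_j\in\bigcup_{y\in G}D_y}u_j^2,
\qquad
\frac1N\sum_{\tau_j\in G}u_j^2\le C\int_G\|u\|_{D_y}^2\,\nu\,dy. \tag{3.3}$$
The second inequality assumes that $G$ is a ball of radius at least $\delta\sup_Gr$.

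We next attach a smooth function to each $u\in\mathbb R^N$. Let $\ell_z$ be the least squares affine fit to $u$ on $D_z$. Fix a smooth $\phi\ge0$ that is supported in $D(0,1)$ and positive on $D(0,\frac12)$. Let $\chi(y,z)$ be $\phi\big((y-z)/(\delta r(z))\big)$, normalized to have integral one over $z\in\Omega$. Near regular points define
$$V(y)=\int_\Omega\chi(y,z)\,\ell_z(y)\,dz.$$
We call $V$ the *smoothing* of $u$. It is linear in $u$ and reproduces affine functions. Let $P_y$ be the tangent affine function of $V$ at $y$, and let $\varepsilon(y)=\|(e_j(u))_j\|_{D_y}$.

**Lemma 3.2.** *Let $y$ be regular, $r=r(y)$, and $\tau_i\in D_y$. Then*
$$|V(y)-g_i(y)|+r|\nabla V(y)-J(y)^Tq_i|+r^2|\nabla^2V(y)|+\|u-P_y\|_{D_y}\le C\big(e_i(u)+r^3|\nabla V(y)|\big).$$
*Some such $i$ has $e_i(u)\le C\varepsilon(y)$.*

*Proof.* Let $\bar g$ be the tangent affine function of $g_i$ at $y$. Its gradient is $b=J(y)^Tq_i$. Put $S=e_i(u)+r^3|b|$. Lemma 3.1 gives $\|u-\bar g\|_{D(y,10\delta r)}\le CS$.

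The function $\chi(y,\cdot)$ is supported in $D(y,2\delta r)$. For $z$ in this ball, $D_z\subset D(y,10\delta r)$, and $\ell_z-\bar g$ is the least squares fit to $u-\bar g$ on $D_z$. Lemma 3.1(b) at $z$ therefore gives
$$|(\ell_z-\bar g)(y)|+r|\nabla(\ell_z-\bar g)|\le CS.$$
Now differentiate $V-\bar g=\int\chi(\cdot,z)(\ell_z-\bar g)\,dz$, using $|\nabla_y^j\chi|\le Cr^{-d-j}$ for $j\le2$. This bounds the first three terms of the lemma by $CS$, and the fourth follows by the triangle inequality.

Since $r$ is small, the bound on the second term lets us replace $b$ by $\nabla V(y)$ in $S$. The last claim holds because $D_y$ contains at least $ck$ sample points. ∎

## 4. A Lower Bound for the Alignment Error

By Lemma 3.1(c), the true coordinates have alignment error $O(r^3)$. One might hope to remove this error by adjusting the coordinates slightly. On a bent manifold that is impossible.

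For $d$ vectors $u^1,\dots,u^d$, let $V$ be their componentwise smoothing and let $e_i^2=\sum_ae_i(u^a)^2$. For a constant $\Lambda\ge1$ put
$$\Phi(y)=r(y)^{-2}\,\|(e_j)_j\|_{D(y,2\Lambda r(y))},\qquad w=(r/h)^{4-d}.$$

**Theorem 4.1.** *Let $\Omega=\mathbb R^d$ and assume (2.2). If $\Lambda$ and then $M$ are chosen large enough, then at every regular $y$ with $|\nabla V(y)-I|\le\frac12$,*
$$\Phi(y)\ge c\,r(y),\qquad|\nabla^2V(y)|\le C\Phi(y). \tag{4.1}$$
*Moreover,*
$$\int_{\{y\text{ regular}\}}\Phi^2w\,dy\le C\sum_aE(u^a). \tag{4.2}$$

*Proof.* Write $r=r(y)$. Until $\Lambda$ is fixed, only constants written $C_\Lambda$ depend on it.

If $|z-y|\le\Lambda r$, then (3.1) at $y$ places $\mu(D(z,2\Lambda r))$ between $c\Lambda^dh^d$ and $C\Lambda^nh^d$. Applying (3.1) at $z$ gives
$$c\Lambda^{1-n/d}\,r\le r(z)\le C\Lambda^{1-d/n}\,r. \tag{4.3}$$

Suppose that $\Phi(y)\le\theta r$ with $\theta\le1$. Choose a unit vector $\omega$ with $|\partial_\omega^2f(y)|\ge\kappa$. Some combination $u$ of the $u^a$, with coefficient vector of norm at most $2$, has a smoothing whose gradient at $y$ is $\omega$. Put
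$$y'=y+\Lambda r\omega,\qquad\zeta=\partial_\omega^2f(y').$$

By (4.3), there are points $y=y_0,\dots,y_L=y'$ on the segment with $|y_{l+1}-y_l|\le\delta r(y_l)$ and $L\le C_\Lambda$. Each $D_{y_l}$ lies in $D(y,2\Lambda r)$, so it contains a sample point $\tau_i$ with $e_i(u)\le C\theta r^3$. Let $g^{(l)}$ and $q^{(l)}$ describe the best fit to $u$ on that neighborhood. Lemmas 3.2 and 3.1(c) give
$$|q^{(0)}-\partial_\omega f(y)|\le Cr. \tag{4.4}$$
We now estimate $\zeta^T(q^{(L)}-q^{(0)})$ in two ways.

*Upper bound from the overlaps.* Let $\Delta=q^{(l+1)}-q^{(l)}$. Both neighborhoods contain the sample points of $D_{y_l}$, so $\|g^{(l+1)}-g^{(l)}\|_{D_{y_l}}\le C\theta r^3$. Applying Lemma 3.1(b) to the quadratic Taylor polynomial of this difference yields
$$r|J(y_l)^T\Delta|+r^2|\Delta^T\partial_\omega^2f(y_l)|\le C_\Lambda r^3(\theta+|\Delta|). \tag{4.5}$$
By Lemma 3.1(c), the normal component of $\Delta$ at $y_l$ is at most $C_\Lambda r(|q^{(l)}|+|\Delta|)$. For small $r$ these two bounds give $|\Delta|\le C_\Lambda r(1+|q^{(l)}|)$. Induction from (4.4) then shows that $|q^{(l)}|\le2$ and $|\Delta|\le C_\Lambda r$ at every step.

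Since $|\partial_\omega^2f(y_l)-\zeta|\le C\Lambda r$, summing (4.5) over $l$ gives
$$|\zeta^T(q^{(L)}-q^{(0)})|\le C_\Lambda r(\theta+r). \tag{4.6}$$

*Lower bound from the bending.* The vector $\zeta$ is normal at $y'$. Lemma 3.1(c) and (4.3) therefore give $|\zeta^Tq^{(L)}|\le C\Lambda^{1-d/n}r$. Also
$$\partial_\omega f(y)=\partial_\omega f(y')-\Lambda r\zeta+O(\Lambda^2r^2),$$
so (4.4) gives $\zeta^Tq^{(0)}=-\Lambda r|\zeta|^2+O(r+\Lambda^2r^2)$. For small $r$ we have $|\zeta|\ge\kappa/2$. Comparison with (4.6) shows that
$$\Lambda\kappa^2/4\le C\Lambda^{1-d/n}+C_\Lambda(\theta+r).$$
This is false if we first take $\Lambda$ large and then take $\theta$ and $1/M$ small. The first inequality in (4.1) follows. The second follows from the first, because Lemma 3.2 gives $|\nabla^2V|\le C(\Phi+r)$.

Finally, $\Phi^2w=h^{-4}\nu\,\|(e_j)_j\|^2_{D(y,2\Lambda r)}$. By (4.3) with $2\Lambda$ in place of $\Lambda$, we have $r(y)\asymp r(\tau_j)$ whenever the index $j$ contributes at $y$. Fubini's theorem now gives (4.2). ∎

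## 5. From Alignment Errors to Global Coordinates

In this section $f$ is bent and $\Omega=\mathbb R^d$. We write $G_j=D(0,ja)$ for a fixed $a>0$, and assume that $p$ and $\rho$ are bounded above and away from zero on $G_6$. Then $G_5$ consists of regular points, and $r\asymp h$ there. We first check that distant points have no neighbors near the origin.

**Lemma 5.1.** *If $j\in I_i$ and $\tau_j\in G_2$, then $|\tau_i-\tau_j|\le Ch$.*

*Proof.* Let $\xi=x_i-x_j$, which we may assume is nonzero. We claim that $|J(\tau_j)^T\xi|\ge c_2|\xi|$ for a constant $c_2\in(0,1]$. For unbounded support this is (2.3). For compact support, $\inf_{y\in\operatorname{supp}\mu}\mu(D(y,t))>0$ for each $t>0$, so $\max_ir_i\to0$. The claim then holds because the normal component of $\xi$ is $O(|\xi|^2)$.

Let $\omega$ be the direction of $J(\tau_j)^T\xi$ and let $t=C_2h$. For $z\in D(\tau_j+t\omega,c_2t/2)$, Taylor's formula gives $\xi^T(f(z)-x_j)\ge c_2t|\xi|/4$. Hence
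$$|f(z)-x_i|^2\le|\xi|^2-c_2t|\xi|/2+4t^2.$$
For large $C_2$ this ball holds more than $k$ sample points. They cannot all be strictly closer to $x_i$ than $x_j$ is. Thus $|\xi|\le8t/c_2$, and (2.1) finishes the proof. ∎

The next lemma shows that accurate eigenvectors must have small eigenvalues.

**Lemma 5.2.** *Suppose $\operatorname{err}_N\to0$ along a sequence of good samples. Then along a subsequence there are $u^1,\dots,u^d\in\mathcal U$ with $E(u^a)\to0$ whose smoothing satisfies $\int_{G_4}|\nabla V-I|^2\to0$.*

*Proof.* Fix a smooth $\varphi$ supported in $G_2$. By Lemma 5.1, $e_i(\varphi)=0$ unless $\tau_i\in G_3$, and in that case $e_i(\varphi)\le Ch^2$ by Lemma 3.1. So $E(\varphi)\le C$. Applying the min-max principle to $d+1$ such functions with disjoint supports shows that the $d+1$ smallest eigenvalues are bounded.

Take an orthonormal eigenbasis of $\mathcal U$. The sample moments converge, so along a subsequence each basis vector $u$ satisfies $\|u-\ell\|\to0$ for a fixed affine $\ell$. These limits are orthonormal in $L^2(\mu)$ and therefore span the affine functions.

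Fix one such pair $u,\ell$, with eigenvalue $\lambda$, and put $v=u-\ell$. In the rest of the proof, $V,\varepsilon,g_i,q_i$ refer to $v$. By linearity it suffices to show that $\nabla V\to0$ in $L^2(G_4)$ and that $\lambda\to0$.

*Step 1: the gradient tends to zero.* For $\tau_i\in G_5$ we have $e_i(\ell)\le Ch^3$. Hence
$$\frac1{Nh^4}\sum_{\tau_i\in G_5}e_i(v)^2\le C,\qquad\int_{G_4}\varepsilon^2\le Ch^4. \tag{5.1}$$
Lemma 3.2, with Lemma 3.1(b) applied to $P_y$, gives $|V(y)|\le C(\|v\|_{D_y}+\varepsilon(y))$. So $V\to0$ in $L^2(G_4)$ by (3.3). Lemma 3.2 also gives
$$\|\nabla^2V\|_{L^2(G_4)}\le C\big(1+h\|\nabla V\|_{L^2(G_4)}\big).$$
On a ball, $\|\nabla V\|_{L^2}\le\theta\|\nabla^2V\|_{L^2}+C_\theta\|V\|_{L^2}$ for every $\theta>0$. Thus $\nabla V\to0$ in $L^2(G_4)$.

For $y\in G_4$ and $\tau_i\in D_y$, Lemma 3.2 bounds $|g_i(\tau_i)|+|q_i|$ by $C(|V(y)|+|\nabla V(y)|+e_i(v)/h)$. By (3.3) and (5.1),
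$$\frac1N\sum_{\tau_i\in G_3}\big(g_i(\tau_i)^2+|q_i|^2\big)\to0. \tag{5.2}$$

*Step 2: the local energy tends to zero.* Take a smooth $\psi\ge0$ that is supported in $G_2$ and equals one on $G_1$. Write $\psi_i=\psi(\tau_i)$. For $\tau_i\in G_3$, the restriction of $v$ to $I_i$ is the constant $g_i(\tau_i)$ plus a vector of root mean square at most $e_i(v)+Ch|q_i|$. Therefore
$$e_i\big((\psi-\psi_i)v\big)\le Ch^2\big(|g_i(\tau_i)|+|q_i|\big)+Ch\,e_i(v).$$
By (5.1) and (5.2), the squares of these errors sum to $o(Nh^4)$.

Only indices with $\tau_i\in G_3$ contribute to $E(u,\psi v)$. In each term, write $u=v+\ell$ and $\psi v=\psi_iv+(\psi-\psi_i)v$. The Cauchy–Schwarz inequality gives
$$E(u,\psi v)=\frac1{Nh^4}\sum_i\psi_i\,e_i(v)^2+o(1).$$
The left side equals $\lambda\langle u,\psi v\rangle$, which tends to zero. Hence $\sum_{\tau_i\in G_1}e_i(u)^2=o(Nh^4)$.

*Step 3: the eigenvalue tends to zero.* Let $\varphi=\psi_0\ell$, where $\psi_0\ge0$ is smooth, nonzero, and supported in the interior of $G_1$. Step 2 and Lemma 5.1 give $\lambda\langle u,\varphi\rangle=E(u,\varphi)\to0$. On the other hand, $\langle u,\varphi\rangle=\langle\ell,\psi_0\ell\rangle+o(1)\ge c$. So $\lambda\to0$. ∎

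**Theorem 5.3.** *In the setting of this section, suppose there is a fixed set of unit vectors $\omega$, of positive surface measure (counting measure if $d=1$), with the following property. For all small $h$ there is $t_1>2a$ such that the points $t\omega$, $a\le t\le t_1$, are regular and satisfy*
$$\int_a^{t_1}\frac{dt}{w\,t^{d-1}}\le C,\qquad\int_{2a}^{t_1}r^2w\,t^{d-1}dt\ge c. \tag{5.3}$$
*Then there is $c_*>0$, depending only on $p$ and $f$, such that $\Pr(\operatorname{err}_N\ge c_*)\to1$ for every sequence $k$ satisfying (2.4).*

*Proof.* Otherwise a diagonal choice gives good samples with $N\to\infty$, $h\to0$ and $\operatorname{err}_N\to0$. Take the vectors from Lemma 5.2. By (4.2) and integration in polar coordinates, we can choose an admissible $\omega$ and $t_0\in[a,2a]$, both depending on $N$, such that
$$F:=\int_a^{t_1}\Phi^2w\,t^{d-1}dt\to0,\qquad\nabla V(t_0\omega)\to I.$$

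Move outward from $t_0\omega$. As long as $|\nabla V-I|\le\frac12$, (4.1) and (5.3) bound the total change of $\nabla V$ by
$$C\int\Phi\,dt\le CF^{1/2}\Big(\int_a^{t_1}\frac{dt}{w\,t^{d-1}}\Big)^{1/2}\to0.$$
By continuity, $|\nabla V-I|\le\frac12$ on all of $[t_0,t_1]$. So $\Phi\ge cr$ on this whole interval. The second inequality in (5.3) then bounds $F$ away from zero, a contradiction. ∎

## 6. Inconsistency for Smooth Densities

A smooth density can have a complicated zero set. The following scale function, modeled on [5], lets us avoid any assumption about that set.

**Lemma 6.1.** *Let $s\ge1$ be an integer, and let the derivatives of $p$ of order $s-1$ be Lipschitz on $\mathbb R^d$. For a large constant $H$,*
$$\rho(y)=\max_{0\le j<s}\big(|\nabla^jp(y)|/H\big)^{1/(s-j)}$$
*is a scale function on $\mathbb R^d$. It satisfies $\int\rho^s<\infty$ and*
$$c\,t^{d+s}\le\mu(D(y,t))\le C\,t^d\rho(y)^s\qquad(0<t\le\rho(y)). \tag{6.1}$$

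*Proof.* We use operator norms for derivatives, and take $H$ at least the Lipschitz constant of $\nabla^{s-1}p$.

Suppose the index $j$ attains the maximum at a point where $\rho>0$. The pointwise Lipschitz constant of $\nabla^jp$ there is at most $H\rho^{s-j-1}$. By the chain rule, the $j$-th term of the maximum has pointwise Lipschitz constant at most one there. Since $\rho$ is continuous, it is $1$-Lipschitz.

Put $\Pi(y,t)=\max_{j<s}|\nabla^jp(y)|\,t^j$. For $t\le\rho(y)$ we have $Ht^s\le\Pi(y,t)\le H\rho(y)^s$. On $D(y,t)$, the Taylor polynomial of $p$ of degree $s-1$ has $L^1$ norm comparable to $t^d\Pi(y,t)$. The remainder has $L^1$ norm at most $Ct^{d+s}$, with $C$ independent of $H$. Since $p\ge0$, for large $H$ we get
$$\mu(D(y,t))\asymp t^d\,\Pi(y,t).$$
This proves (6.1), and (3.1) with $n=d+s$. Taking $t=\rho(y)$ in (6.1) shows that $\rho$ is bounded.

Finally, $\rho(y)^s\le C\rho(y)^{-d}\mu(D(y,\rho(y)/2))$ where $\rho(y)>0$, and $\rho\asymp\rho(y)$ on this ball. Fubini's theorem gives $\int\rho^s\le C$. ∎

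**Theorem 6.2.** *Let $d\in\{1,2,3\}$ and $s=3d/(4-d)$, so that $s=1,3,9$ respectively. Let $p$ be any density with finite variance whose derivatives of order $s-1$ are Lipschitz on $\mathbb R^d$. Let $f$ be bent. Then there are $A,c_*>0$ such that, for every sequence $k$ with $A\log N\le k=o(N)$,*
$$\Pr(\operatorname{err}_N\ge c_*)\to1.$$

*Proof.* Translate so that $p(0)>0$, take $\rho$ from Lemma 6.1, and choose $a$ as section 5 requires.

For almost every direction $\omega$, the integral $\int_a^\infty\rho(t\omega)^st^{d-1}dt$ is finite. For these directions $\liminf_{t\to\infty}\rho(t\omega)=0$, and
$$\int_a^\infty\rho(t\omega)^3\,t^{1-d}\,dt<\infty. \tag{6.2}$$
Indeed, for $d\le2$ we have $s\le3$, so the integrand is at most $C\rho^st^{d-1}$. For $d=3$ it is at most $Ct^{-2}$. Fix a set of such directions, of positive measure, on which (6.2) is uniformly bounded.

Put $\eta=h^{d/(d+s)}$ and let $M_1$ be a large multiple of $M$. If $\rho(y)\ge M_1\eta$, the lower bound in (6.1) gives $r(y)\le C\eta$, so $y$ is regular. The upper bound in (6.1) then gives
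$$r\ge c\,h\rho^{-s/d},\qquad w=(r/h)^{4-d}\ge c\,\rho^{-s(4-d)/d}=c\,\rho^{-3}. \tag{6.3}$$

Let $t_1$ be the first $t\ge a$ with $\rho(t\omega)=M_1\eta$. For small $h$ it exists and is at least $6a$. The first inequality in (5.3) follows from (6.2) and (6.3).

On $[t_1-\eta,t_1]$ we have $\rho\le(M_1+1)\eta$. There (6.3) gives $r\ge c\eta$ and $w\ge c\eta^{-3}$. This interval contributes at least $c\,\eta\cdot\eta^2\cdot\eta^{-3}=c$ to the second integral in (5.3). Theorem 5.3 now applies. ∎

**Remark.** Smoothness is required on all of $\mathbb R^d$. The uniform density on a domain is not covered, because it jumps at the boundary.

For the standard Gaussian density we use $\rho(y)=1/(1+|y|)$. This is a scale function because $p$ varies by a bounded factor on $D(y,\rho(y))$. Write $p(t)$ for the value of $p$ at radius $t$, and define $R$ by
$$p(R)=\big(M_1(1+R)h\big)^d,$$
where $M_1$ is a large multiple of $M$. Then $R\asymp\sqrt{\log(1/h)}$, every point of $D(0,R)$ is regular, and
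$$r\asymp hp^{-1/d}\le C/R\quad\text{on }D(0,R). \tag{6.4}$$

**Theorem 6.3.** *The conclusion of Theorem 6.2 holds for the standard Gaussian density and every bent $f$ in dimensions $d\le4$.*

*Proof.* Only $d=4$ remains. There $w=1$. Take $t_1=R$ in every direction. The first integral in (5.3) is at most $\int_a^\infty t^{-3}dt$. On $[R-1/R,R]$ we have $r\ge c/R$, so the second integral is at least $cR^{-1}R^{-2}R^3=c$. ∎

## 7. Sharpness and Weighted Alignment

In this section $f$ need not be bent. We treat LTSA together with a weighted version. For $\alpha\in\{0,4\}$ put
$$E_\alpha(u)=\frac1{Nh^4}\sum_i(h/r_i)^\alpha e_i(u)^2,\qquad w=(r/h)^{4-\alpha-d},$$
and define $\mathcal U$ and $\operatorname{err}_N$ from $E_\alpha$. Thus $\alpha=0$ is LTSA, while $\alpha=4$ divides each local term by the fourth power of the observed neighborhood radius. The idea of reweighting is not new. Zhang, Wang and Zha [12] weight alignment errors to reduce bias from curvature and sampling density, and density normalization is standard for diffusion maps [4].

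**Lemma 7.1.** *Let $p$ be bounded. Let $G$ be a ball about the origin, of radius at least one, that consists of regular points. Put $K=\int_Gr^2w$. Suppose that, uniformly over smooth $g$ with mean zero on $D(0,\frac12)$,*
$$\int_Gg^2\nu\le C\int_G|\nabla g|^2\nu,\qquad\int_Gg^2r^2w\le o(1)\int_G|\nabla g|^2w. \tag{7.1}$$
*Then for each $u$ there is an affine $\ell$ with*
$$\frac1N\sum_{\tau_j\in G}(u_j-\ell(\tau_j))^2\le C\big(E_\alpha(u)+K|\nabla\ell|^2\big).$$
*Also, for every affine $\ell$, the indices with $\tau_i\in G$ contribute at most $CK|\nabla\ell|^2$ to $E_\alpha(\ell)$.*

*Proof.* The last claim follows from Lemma 3.1 and (3.3). The same two results give $\int_G\varepsilon^2r^{-4}w\le CE_\alpha(u)$.

Let $V$ be the smoothing of $u$. Choose $\ell$ so that $V-\ell$ and its gradient have mean zero on $D(0,\frac12)$. Put
$$Y=\int_G|\nabla^2V|^2w,\qquad Z=\int_G|\nabla V|^2r^2w.$$
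Lemma 3.2 gives $Y\le C(E_\alpha(u)+Z)$, and (7.1) gives $Z\le2K|\nabla\ell|^2+o(1)Y$. Hence $Y+Z\le C(E_\alpha(u)+K|\nabla\ell|^2)$.

Since $p$ is bounded, $r\ge ch$, and so $\nu\le Cw$. Applying the first inequality in (7.1) twice gives
$$\int_G\big(|V-\ell|^2+|\nabla(V-\ell)|^2\big)\nu\le CY.$$
Because $r$ is bounded on $G$, Lemma 3.2 also gives, at each $y\in G$,
$$\|u-\ell\|_{D_y}^2\le C\big(|V-\ell|^2+|\nabla(V-\ell)|^2+\varepsilon^2r^{-4}+r^2|\nabla V|^2\big).$$
Integrate this against $\nu$ and use (3.3). ∎

**Theorem 7.2.** *Let $\beta\ge0$, and let $p\asymp(1-|y|)^\beta$ on the unit ball and $p=0$ outside it. Put $\gamma=\beta(4-\alpha-d)/d$ and $\eta=h^{d/(d+\beta)}$. If $\gamma<3$ and (2.4) holds, then with probability tending to one*
$$\operatorname{err}_N^2\le C\,(h^2+\eta^{3-\gamma})\log(1/h).$$
*In particular, LTSA is consistent if $(4-d)\beta<3d$, and the weighted version is consistent for every $\beta\ge0$.*

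*Proof.* Let $\Omega=G$ be the closed unit ball. For $y\in G$ and $t\le1$ we have $\mu(D(y,t))\asymp t^d(1-|y|+t)^\beta$. So $\rho\equiv1$ is a scale function. With $\sigma=1-|y|+\eta$,
$$r\asymp h\sigma^{-\beta/d}\le\eta,\qquad\nu\asymp\sigma^\beta,\qquad w\asymp\sigma^{-\gamma}.$$
All points of $G$ are therefore regular, and
$$K\asymp h^2\int_\eta^{1+\eta}\sigma^{-2\beta/d-\gamma}d\sigma\le C(h^2+\eta^{3-\gamma})\log(1/h)\to0.$$

To check (7.1), let $\frac12\le t\le1$. Write $g(t\omega)$ as $g(t'\omega)$ plus the integral of the radial derivative, and average over $t'\in[\frac14,\frac12]$. The Cauchy–Schwarz inequality and the Poincaré inequality on $D(0,\frac12)$ give, for each fixed real $b$,
$$\int_{|\omega|=1}g(t\omega)^2d\omega\le C\max\big(1,(1-t+\eta)^b\big)\int_G|\nabla g|^2\sigma^{-b}.$$
The region $|y|\le\frac12$ is covered by the Poincaré inequality itself. Taking $b=-\beta$ and integrating against $\sigma^\beta$ proves the first inequality in (7.1). Taking $b=\gamma$ and integrating against $h^2\sigma^{-2\beta/d-\gamma}$ proves the second, with factor $C(\eta^2+K)$.

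For a good sample, $|\nabla\ell|\le C\|\ell\|$ for all affine $\ell$. Lemma 7.1 and the min-max principle show that $E_\alpha(u)\le CK$ for every unit vector $u\in\mathcal U$. The lemma then provides an affine $\ell$ with
$$\|u-\ell\|^2\le CK(1+\|\ell\|^2)\le CK(3+2\|u-\ell\|^2).$$
Since $K\to0$, this gives $\|u-\ell\|^2\le CK$. ∎

**Remark.** For $p\propto(1-|y|^2)_+^\beta$ and bent $f$, Theorems 6.2 and 7.2 show that under (2.4) LTSA is consistent *if and only if* $(4-d)\beta<3d$. So the order of smoothness in Theorem 6.2 cannot be replaced by any smaller Hölder exponent. In this family Lemma 3.1 applies at every sample point, whatever $\beta$ is. Thus even in the inconsistent cases, all neighborhoods shrink, all tangent space errors tend to zero, and every local alignment error of the true coordinates is of third order.

**Theorem 7.3.** *Let $p$ be the standard Gaussian density in dimension $d\ge5$. Let $\log^2N\le k\le(\log N)^b$ for a fixed $b$. Then LTSA satisfies $\operatorname{err}_N^2\le h(\log N)^C$ with probability tending to one.*

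*Proof.* Put $L=\log N$ and $G=D(0,R)$, with $R\asymp\sqrt L$ as in (6.4).

*Points inside $G$.* The weights $\nu\asymp p$ and $w\asymp p^{1-4/d}$ are comparable to Gaussians. By the Brascamp–Lieb inequality [2], a Gaussian with covariance $\sigma^2I$ restricted to a convex set has Poincaré constant at most $\sigma^2$. Normalizing the mean on $D(0,\frac12)$ instead changes this by a bounded factor. Since $r\le C/R\to0$, (7.1) holds. Also $r^2w=h^2(r/h)^{6-d}\le Ch$, so $K\le hL^C$.

*Neighborhoods of the remaining points.* Call $i$ *outer* if $|\tau_i|>R$, and put $t_i=|\tau_i|-R+1/R$. We have $Np(R)\asymp kR^d$ and $p(R+t)\le p(R)e^{-Rt}$. By Markov's inequality, with probability tending to one there are at most $L^C$ outer points, and all of them satisfy $t_i\le C(\log L)/R$.

We claim that $r_i\asymp t_i$ for outer $i$. For the upper bound, $D(\tau_i,Ct_i)$ contains $D(y,C_1r(y))$, where $y$ is the point of $G$ nearest to $\tau_i$. For the lower bound, if $\theta\le\frac12$ then
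$$N\mu(D(\tau_i,\theta t_i))\le C\theta^d(Rt_i)^de^{-Rt_i/2}\,k\le C\theta^dk.$$
For small $\theta$ this ball therefore holds fewer than $k$ sample points.

By (2.1) and Taylor's formula, $I_i$ lies in $D(\tau_i,r_i+Cr_i^2)$, and $r_i^2=o(1/R)$. This ball has measure at least $h^d/4$ by (2.5). Let $D'$ be an open ball of radius $c/R\le r_i/4$ inside $D(\tau_i,r_i)$, touching its boundary at the point nearest the origin. Let $z$ be the center of $D'$.

On $D'$, the density is within a constant factor of its maximum over $D(\tau_i,r_i+Cr_i^2)$. Hence $p\ge ch^d/r_i^d$ on $D'$. Since $k\ge L^2$, each ball in $D'$ of radius comparable to $1/R$ holds at least $ck(\log L)^{-d}$ sample points. All of them belong to $I_i$.

The argument for (3.2) now gives $|Q_iQ_i^T-J(z)J(z)^T|\le(\log L)^C/R\to0$. Consequently every $g=\text{const}+q^Tf$ with $q\in\operatorname{span}Q_i$ satisfies
$$\max_{\tau_j\in D'}|g(\tau_j)|\ge c\big(|g(z)|+|q|/R\big)\ge c\,|g(\tau_i)|/\log L.$$

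*Values at the outer points.* Applying the last inequality to the best fit of a vector $v$ on $I_i$ gives
$$|v_i|\le C\log L\Big(\sqrt k\,e_i(v)+\max_{\tau_j\in D'}|v_j|\Big).$$
Each $\tau_j\in D'$ either lies in $G$ or satisfies $t_j\le t_i-r_i/2\le(1-c)t_i$. Iterating therefore reaches $G$ in $O(\log\log L)$ steps, with a total factor $(C\log L)^{O(\log\log L)}\le L$. Hence
$$\sum_{i\text{ outer}}v_i^2\le L^C\Big(\sum_{\tau_j\in G}v_j^2+\sum_{i\text{ outer}}e_i(v)^2\Big). \tag{7.2}$$

*Conclusion.* For outer $i$ and affine $\ell$, fitting a constant gives $e_i(\ell)\le C|\nabla\ell|$. Also $1/(Nh^4)\le h^{d-4}\le h$. With Lemma 7.1, this gives $E(\ell)\le hL^C|\nabla\ell|^2$ for all affine $\ell$.

Given $u$, take $\ell$ from Lemma 7.1 and apply (7.2) to $v=u-\ell$. This gives $\|u-\ell\|^2\le L^C(E(u)+h|\nabla\ell|^2)$. The min-max argument that ends the proof of Theorem 7.2 now yields the result. ∎

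## 8. Conclusions and Future Work

The local error bounds of LTSA cannot be extended to its global coordinates without restricting the sampling density. On bent manifolds of dimension at most three, every sufficiently smooth density with finite variance is a counterexample, for every $k$ in the range (2.4). The exact order of smoothness is $3d/(4-d)$. Several questions remain open.

1. Our lower bound shows that the computed coordinates stay away from the true ones, but it does not identify their limit or give an explicit value of $c_*$. We expect a fourth-order eigenproblem with a condition on the gradient at the edge of the data.

2. The proofs use $k\ge A\log N$ to control all neighborhoods at once. Smaller values of $k$ are not covered, nor are choices of $k$ that vary from point to point.

3. We proved consistency of the weighted alignment only for densities that vanish like a power at the boundary of a ball. It would be useful to have a weighting that is consistent for every smooth density that is positive on a connected set. It is also open whether Theorem 7.3 holds for all $k$ satisfying (2.4).
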